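# Bounding the Number of Wildcards Needed for Load-Balanced Flow Statistics Collection in SDNs

Claude

*Autonomous unpublished manuscript*

***Abstract*— A wildcard request lets the controller of a software-defined network (SDN) read the counters of a whole class of flows from a switch. Existing algorithms take the classes as given. We ask how many classes are needed when the controller knows the flows and may choose the classes, each flow having the same class at every switch. The benchmark is optimally balanced per-flow collection, and the load of a switch is the number of flow records it sends. Consider n switches and paths of at most f switches. For fixed f ≥ 2, we prove that O(log log n) wildcards bring the maximum load within any constant factor 1+ε of the benchmark. In the worst case, Ω(log log n) wildcards are necessary for any constant factor. For a fixed number q of wildcards, the worst-case factor is Θ(n^{1/L}), where L is the maximum length of a one-sided (f−1)-cover-free sequence on q points. When q ≥ 2 and (f,q) ≠ (2,2), the exponent 1/L is also the best possible for approximating the optimal design in polynomial time, unless P = NP. For growing f ≤ n, we determine the number of wildcards needed for a constant factor up to O(log f). It is Θ(√(f log n)) when (log n)^{1/3} ≤ f ≤ log n/(log log n)².**

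***Index Terms*— Flow statistics collection, wildcard design, load balancing, cover-free family, approximation.**

## I. Introduction

An SDN controller learns the traffic in its network by reading flow counters from the switches. Every switch on the path of a flow keeps a counter for it, and one copy is enough. The controller can therefore spread the work of reporting over the network.

Per-flow requests give full control over this choice, but they need one message for each flow. Per-switch requests need few messages, but a busy switch must then return its whole table. Xu *et al.* [1] proposed an intermediate scheme. A set of $q$ wildcards partitions the flows into classes, and a request asks one switch for all its flows in one class. Their cost-optimized flow statistics collection (CO-FSC) problem is to cover all flows while minimizing the maximum cost on a switch. They gave an $f$-approximation, where $f$ bounds the number of switches on a path.

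That guarantee is relative to the best solution *for the given wildcards*. It leaves open how much is lost by using wildcards at all. We show in Section II-B that any $q$ classes fixed before the traffic is known can lose a factor $\Omega(n/q)$ on $n$ switches. A controller that installs the flows can, however, also label them. This raises the question studied here: *how many wildcards, chosen with knowledge of the flows, balance the load as well as per-flow requests do?*

One class per switch is enough, and standard cover-free families reduce the number to $O(f^2\log n)$. We show that a small increase in load allows an exponentially better dependence on $n$, and we prove lower bounds. Load is measured in flow records, and a flow has the same class at all switches. Our contributions are as follows.

1) We define the wildcard design (WD-FSC) problem. For all fixed $f\ge2$ and $q\ge1$, the worst-case ratio of the best design to the per-flow optimum is $\Theta(n^{1/L})$. Here $L$ is the length of a longest sequence of subsets of $\{1,\dots,q\}$ in which no set is covered by at most $f-1$ earlier ones.

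2) A polynomial-time layering algorithm attains this ratio. For fixed $f,q\ge2$ with $(f,q)\ne(2,2)$ and fixed $\delta>0$, approximating the best design within $n^{1/L-\delta}$ is NP-hard.

3) For $0<\varepsilon\le1$, a deterministic polynomial-time algorithm comes within $1+\varepsilon$ of the per-flow optimum using
$$O\big(f\log(f/\varepsilon)+\min\{\sqrt{f\log n},\ f^2\log\log n\}\big)$$
wildcards. With the number of flows in place of $n$, this extends to partial collection and to link loads on a control tree.

4) For $2\le f\le n$, achieving any constant factor requires
$$\Omega\big(f+\min\{\sqrt{f\log n},\ f^2\log\log n/\log f\}\big)$$
wildcards in the worst case. Thus the answer is $\Theta(\log\log n)$ for fixed $f$. The two bounds always agree within a factor $O(\log f)$ for constant $\varepsilon$.

## II. Preliminaries

This section describes the model and explains why the classes should depend on the traffic. It then introduces the set systems that govern the problem and defines WD-FSC.

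### A. Network and Flow Models

There is a set $V$ of $n$ switches and a set $\Gamma$ of $m\ge1$ flows. Flow $\gamma$ visits a known set $P(\gamma)\subseteq V$ with $1\le|P(\gamma)|\le f$, where $f\ge2$. The topology and routes are arbitrary, and several flows may share a path. We write $r=f-1$ and $[q]=\{1,\dots,q\}$. The symbol $\log$ denotes the base-2 logarithm.

An *assignment* $\sigma$ selects a switch $\sigma(\gamma)\in P(\gamma)$ for each flow. The *per-flow optimum* is
$$\lambda^*=\min_\sigma\max_{v\in V}|\sigma^{-1}(v)|.$$
It can be computed by maximum flow. In any scheme that obtains a record of every flow, some switch sends at least $\lambda^*$ records.

A *$q$-design* gives each flow a class $\tau(\gamma)\in[q]$ and each switch a *request set* $T_v\subseteq[q]$. Switch $v$ *reports* $\gamma$ if $v\in P(\gamma)$ and $\tau(\gamma)\in T_v$. The design is *feasible* if every flow is reported. The *load* $\lambda(v)$ is the number of flows that $v$ reports.

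In the cost model of [1], switch $v$ pays $c_1\lambda(v)+c_2|T_v|$ for positive constants $c_1,c_2$. We analyze the load and return to the second term in Section III-C.

### B. Limits of Wildcards Fixed in Advance

*Theorem 1:* Suppose that every possible flow is given one of $q$ classes before the active flows are known. On the complete topology with $n\ge2$ and $f=2$, some set of active flows has $\lambda^*\le2$, while every feasible choice of request sets has maximum load at least $(n-1)/(2q)$.

*Proof:* Take one possible flow for each pair of switches. Some class forms a graph with at least $n(n-1)/(2q)$ edges. Repeatedly delete vertices of degree below $(n-1)/(2q)$. Fewer than $n(n-1)/(2q)$ edges are removed, so an edge $uv$ survives.

Activate the flows of this class that visit $u$ or $v$. Assigning $uv$ to $u$, and every other active flow to its endpoint outside $\{u,v\}$, shows that $\lambda^*\le2$. To collect $uv$, the controller must request the class from $u$ or $v$. That switch reports at least $(n-1)/(2q)$ flows. □

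### C. One-Sided Cover-Free Sequences

A family of sets is *$r$-cover-free* if no member is contained in the union of at most $r$ others [2], [3]. We need a one-sided version. Sets $C_1,\dots,C_L\subseteq[q]$ form an *$r$-sequence* if no member is contained in the union of at most $r$ *earlier* members. The empty union is included, so all members are nonempty. Let $L_r(q)$ be the maximum length of an $r$-sequence on $[q]$.

The singletons show that $L_r(q)\ge q$. Equality holds for $q\le r$, since each member must then contain a new element. Listing all nonempty sets by increasing size gives $L_1(q)=2^q-1$.

An $r$-cover-free family in any order is an $r$-sequence. We use two known constructions.

- For $L\ge2$, an $r$-cover-free family of $L$ sets on $O(f^2\log L)$ points can be built deterministically in time polynomial in $f$ and $L$ [4, Theorem 1].
- If $p$ is prime and $r(d-1)<p$, the graphs of the $p^d$ polynomials of degree less than $d$ over $\mathbb F_p$ form an $r$-cover-free family on $p^2$ points [2].

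Füredi's upper bound for cover-free families [5] also holds for $r$-sequences. We include his argument to verify that it needs only earlier members.

*Lemma 2:* $\log L_r(q)\le3(1+4q/f^2)\log f$.

*Proof:* Let $t=\lceil 2q/(f(f-1))\rceil$, so that $t\le q$ and $t\le1+4q/f^2$. Mark an index $a$ if $C_a$ has a subset of size at most $t$ that lies in no earlier member. These subsets differ for different marked indices. Hence at most $\sum_{i\le t}\binom qi\le(eq/t)^t$ indices are marked.

Suppose that $a_0<\dots<a_r$ are unmarked, and put $D_i=C_{a_i}\setminus\bigcup_{h<i}C_{a_h}$. If $|D_i|\le(r-i)t$, then $D_i$ splits into at most $r-i$ pieces, each inside an earlier member. Then at most $r$ earlier members cover $C_{a_i}$, which is impossible. So the disjoint sets $D_i$ have more than $tf(f-1)/2\ge q$ elements in total, a contradiction.

It follows that $L_r(q)\le r+(ef(f-1)/2)^t\le(2f^2)^t\le f^{3t}$. □

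### D. Wildcard Design for Flow Statistics Collection (WD-FSC)

Given the flows and $q$, the WD-FSC problem asks for a feasible $q$-design of least maximum load:
$$\lambda_q=\min_{\tau,T}\ \max_{v\in V}\lambda(v)\qquad\text{s.t.}\quad\tau(\gamma)\in\bigcup_{v\in P(\gamma)}T_v,\quad\forall\gamma\in\Gamma.\tag{1}$$
Clearly $\lambda_q\ge\lambda^*$. We study two worst-case quantities.

- The *overhead* $A(n,f,q)$ is the supremum of $\lambda_q/\lambda^*$ over instances with at most $n$ switches and at most $f$ switches per path. It is nonincreasing in $q$.
- The *wildcard number* $Q(n,f,\alpha)$ is the least $q$ with $A(n,f,q)\le\alpha$.

If the request sets form an $r$-cover-free family, each flow can be given a class that only a prescribed switch on its path reports. Thus $Q(n,f,1)=O(f^2\log n)$, which is the baseline that we improve.

*Theorem 3:* Fix $f,q\ge2$ with $(f,q)\ne(2,2)$. Let $L=L_{f-1}(q)$ and fix $0<\delta<1/L$. It is NP-hard to approximate WD-FSC within a factor $n^{1/L-\delta}$.

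The proof uses a construction from Section V and appears in the Appendix.

## III. Algorithms for WD-FSC

Both algorithms work with positive rational *budgets* $b_v$. The budgets are *admissible* if some assignment sends at most $b_v$ flows to each switch $v$. Write $b(U)=\sum_{v\in U}b_v$, and let $N$ be an integer with $N\ge b(V)/\min_vb_v$. For WD-FSC we take $b_v=\lambda^*$ and $N=n$.

### A. Algorithm Design for a Given Number of Wildcards

*1) A Layering Algorithm:* The algorithm L-WD removes the switches in layers, starting with those that carry few flows. This peeling follows Barenboim and Elkin [6]. Each flow is collected in the first layer that it meets. Later layers receive earlier members of an $r$-sequence, so a flow can always be hidden from the busier switches on its path.

**Algorithm 1** L-WD: Layering-Based Wildcard Design

*Input:* admissible budgets and an $r$-sequence $C_1,\dots,C_L$ on $[q]$.

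1. **Step 1: Choosing the request sets.** Set $U_1=V$. For $i=1,\dots,L$:
   - let $d_i(v)$ be the number of flows with $v\in P(\gamma)\subseteq U_i$;
   - set $U_{i+1}=\{v\in U_i: d_i(v)>fN^{1/L}b_v\}$;
   - set $T_v=C_{L+1-i}$ for all $v\in U_i\setminus U_{i+1}$.
2. **Step 2: Choosing the classes.** For each flow $\gamma$, let $i$ be the largest index with $P(\gamma)\subseteq U_i$. Choose $\tau(\gamma)\in C_{L+1-i}$ outside all sets $T_v$ with $v\in P(\gamma)\cap U_{i+1}$.

*2) Performance Analysis:* By admissibility, at most $b(U_i)$ flows lie inside $U_i$. Hence $\sum_{v\in U_i}d_i(v)\le f\,b(U_i)$. If $U_{i+1}$ is nonempty, this gives
$$b(U_{i+1})<N^{-1/L}\,b(U_i).\tag{2}$$
A nonempty $U_{L+1}$ would therefore have $b(U_{L+1})<b(V)/N\le\min_vb_v$, which is impossible. So every switch receives a request set.

In Step 2, at least one switch of $P(\gamma)$ lies in $U_i\setminus U_{i+1}$. At most $r$ lie in $U_{i+1}$, and their request sets precede $C_{L+1-i}$ in the sequence. The class $\tau(\gamma)$ therefore exists, and $\gamma$ is reported exactly by its switches in $U_i\setminus U_{i+1}$. Consequently a switch $v\in U_i\setminus U_{i+1}$ reports only flows inside $U_i$, and its load is at most $d_i(v)$. We have proved the following.

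*Theorem 4:* L-WD computes in polynomial time a feasible $q$-design with $\lambda(v)\le fN^{1/L}b_v$ for all $v$. In particular, for fixed $f$ and $q$, it achieves maximum load at most $fn^{1/L_r(q)}\lambda^*$.

### B. Algorithm Design for Near-Optimal Load

*1) A Halving Algorithm:* The factor in Theorem 4 is at least $f$. To approach $1$, the algorithm H-WD first collects most flows exactly where a given assignment $\sigma$ sends them. Given a coloring of the switches, call $\gamma$ *isolated* if no other switch of $P(\gamma)$ has the color of $\sigma(\gamma)$.

**Algorithm 2** H-WD: Halving-Based Wildcard Design

*Input:* an assignment $\sigma$ respecting the budgets, an integer $s\ge0$, and an $r$-sequence of length $L$ on $q_0$ points.

1. **Step 1: Halving.** Repeat $s$ times, each time with $8r$ new colors:
   - color the switches so that, for every $v$, at least half of the remaining flows assigned to $v$ are isolated;
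   - add the color of $v$ to $T_v$ for every $v$;
   - give each isolated flow $\gamma$ the color of $\sigma(\gamma)$ as its class, and remove it.
2. **Step 2: Layering.** Run L-WD on the remaining flows, with budgets $2^{-s}b_v$ and $q_0$ new classes. Add its request sets to the sets $T_v$.

*2) Performance Analysis:* The required coloring is a weighted majority coloring. Its existence follows from a lemma of Ball, in the form given by Alon [7]; see also [8], [9]. We use their potential argument, with the Perron vector replaced by a damped version. This costs a constant factor and makes the running time polynomial.

*Lemma 5:* For any set of flows and any assignment, one can find in polynomial time a coloring with $k=8r$ colors that isolates at least half of the flows assigned to each switch.

*Proof:* Let $m_u$ be the number of flows assigned to $u$. For $u\ne v$ and $m_u>0$, let $z_{uv}$ be the number of these flows that visit $v$, divided by $rm_u$. All other entries of $Z=(z_{uv})$ are zero. Every row of $Z$ sums to at most $1$.

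The vector $y=\sum_{i\ge0}\mathbf 1^{\top}(Z/2)^i$ is the unique solution of the linear system
$$y_v=1+\tfrac12\sum\nolimits_uy_uz_{uv},\qquad v\in V.$$
It satisfies $y_v\ge1$, $\sum_vy_v\le2n$ and $\sum_uy_uz_{uv}\le2y_v$. For a coloring $\chi$, define
$$\Phi(\chi)=\sum_{(u,v):\,\chi(u)=\chi(v)}y_uz_{uv}\ \in[0,2n].$$

Start from any coloring, and suppose that some $v$ has $\sum_{w:\chi(w)=\chi(v)}z_{vw}>4/k$. Then the terms of $\Phi$ involving $v$ sum to more than $4y_v/k$. Since $\sum_w(y_vz_{vw}+y_wz_{wv})\le3y_v$, some color for $v$ makes these terms sum to at most $3y_v/k$. Recoloring $v$ lowers $\Phi$ by more than $1/k$.

After at most $2nk$ such steps, no such $v$ remains. The number of non-isolated flows assigned to any $v$ is then at most $rm_v\cdot4/k=m_v/2$. □

A flow removed in Step 1 is reported only by its assigned switch. These flows therefore contribute at most $b_v$ to the load of $v$. By Lemma 5, at most $2^{-s}b_v$ flows assigned to $v$ remain, so the budgets of Step 2 are admissible. Theorem 4 now gives the following.

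*Theorem 6:* H-WD computes a feasible design with $q_0+8rs$ classes and
$$\lambda(v)\le\big(1+fN^{1/L}2^{-s}\big)b_v,\qquad\forall v\in V.\tag{3}$$

Let $N\ge4$. We make the factor in (3) at most $1+\varepsilon$ by taking $s=\lceil\log(f/\varepsilon)+(\log N)/L\rceil$. There are three useful choices of the sequence.

- Take $L=\lceil\sqrt{f\log N}\rceil$ singletons. Then $q_0+8rs=O(f\log(f/\varepsilon)+\sqrt{f\log N})$.
- Take $L=\lceil\log N\rceil$ sets from [4]. Then $q_0=O(f^2\log\log N)$ and $s=O(\log(f/\varepsilon))$.
- If $f\ge(\log N)^\delta$, take $d=\lceil1/\delta\rceil$ and a prime $p\in(fd,2fd]$. The construction of [2] supplies $\lceil\log N\rceil\le p^d$ sets on $q_0\le4d^2f^2$ points.

*Theorem 7:* For admissible budgets, $N\ge4$ and $0<\varepsilon\le1$, a feasible design with $\lambda(v)\le(1+\varepsilon)b_v$ for all $v$ can be computed in deterministic polynomial time using
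$$W(N,f,\varepsilon)=O\Big(f\log(f/\varepsilon)+\min\big\{\sqrt{f\log N},\ f^2\log\log N\big\}\Big)\tag{4}$$
wildcards. If $f\ge(\log N)^\delta$ for a fixed $\delta>0$, the term $f^2\log\log N$ can be replaced by $O_\delta(f^2)$.

### C. Discussion

- **The cost of requests.** With $b_v=\lambda^*$, each switch pays at most $(1+\varepsilon)c_1\lambda^*+c_2W(n,f,\varepsilon)$. Every choice of wildcards and requests costs at least $c_1\lambda^*$ at some switch. The design is therefore within $1+2\varepsilon$ of all such choices once $\lambda^*\ge c_2W/(\varepsilon c_1)$. Conversely, per-flow collection costs $(c_1+c_2)\lambda^*$, so our lower bounds on overhead also hold for cost, up to the factor $c_1/(c_1+c_2)$.

- **Realizing the classes.** The class can be stored in a tag of $\lceil\log q\rceil$ bits that the entries of the flow match on. For fixed $f$ and $\varepsilon$, this is $\log\log\log n+O(1)$ bits. Our lower bounds assume that the class is the same along the path. They do not apply to marks set separately at each switch, such as OpenFlow cookies.

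- **The need for $\varepsilon>0$.** Let $n$ be odd and take one flow for each pair of switches. Then $\lambda^*=(n-1)/2$ and $m=n\lambda^*$, so a design of load $\lambda^*$ reports every flow exactly once. The request sets must then be distinct, which forces $q\ge\log n$.

## IV. Wildcard Design for Link Cost and Partial Collection

Xu *et al.* [1] also consider two variants. In the first, only a fraction $\beta$ of the flows must be collected. In the second, reports travel over shared control links, and the objective is the maximum ratio of link load to capacity. We again count load in records.

Let $\sigma$ assign any nonempty subset $\Gamma'$ of the flows, and put $b_v=|\sigma^{-1}(v)|$. Switches with $b_v=0$ receive no requests and are deleted from the paths. The remaining budgets are admissible for $\Gamma'$, and we may take $N=\max\{m,4\}$. Apply Theorem 7 to $\Gamma'$, and put the other flows in one extra class that is never requested. This proves the following.

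*Theorem 8:* For every assignment $\sigma$ of a subset of the flows, one can compute in polynomial time a design with $W(\max\{m,4\},f,\varepsilon)+1$ wildcards that collects this subset and has $\lambda(v)\le(1+\varepsilon)|\sigma^{-1}(v)|$ for all $v$.

For fixed control paths, each link load is a sum of switch loads. Every link load therefore grows by at most the factor $1+\varepsilon$.

When the control paths form a tree, the best $\sigma$ can also be found in polynomial time. Join a source to each flow by an arc of capacity $1$, and join each flow to its switches. Direct each control link $e$ toward the controller, with capacity $\lfloor\eta\,c(e)\rfloor$, where $c(e)$ is its given capacity. The ratio $\eta$ is achievable exactly when this network carries $\lceil\beta m\rceil$ units. Only the values $\eta=i/c(e)$ with $0\le i\le m$ need to be tested.

## V. Performance Limits

This section shows that L-WD has the optimal exponent (Section V-A). It then gives a bound suited to long paths (Section V-B) and combines the results (Section V-C).

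### A. The Overhead of a Given Number of Wildcards

Let $R$ be a set of one or two switches, and let $d,K\ge1$. The gadget $G(R,d,K)$ is a complete $K$-ary tree of depth $d$. Its root stands for $R$, and every other node is a new switch. The *ancestors* of a new switch $w$ are the switches of $R$ and the new switches above $w$.

For every set $B$ of at most $r$ ancestors, including $B=\emptyset$, the switch $w$ *owns* one flow that visits $\{w\}\cup B$. There are fewer than $(K+1)^d$ new switches. Each has at most $|R|+d-1$ ancestors and owns at most $(|R|+d)^r$ flows.

*Lemma 9:* Suppose that an instance contains $G(R,d,K)$ and has a feasible design of maximum load less than $K/(d+1)$. Then the gadget has a downward path $w_1,\dots,w_d$ of new switches such that no $T_{w_i}$ is covered by the request sets of at most $r$ ancestors of $w_i$.

*Proof:* Descend from the root. The $K$ children of the current node have the same ancestors, at most $d+1$ in number. Together these ancestors report fewer than $K$ flows. So some child $w_i$ owns no flow reported by an ancestor, and we move to it. For each $B$, the flow of $w_i$ that visits $\{w_i\}\cup B$ has its class in $T_{w_i}\setminus\bigcup_{v\in B}T_v$. □

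Let $L\ge L_r(q)$ be an integer with $n^{1/L}\ge2$, and put $K=\lfloor n^{1/L}\rfloor-1$. Take $G(\{x\},L,K)$ and one flow that visits only $x$. This instance has at most $n$ switches. Assigning flows to their owners shows that $\lambda^*\le(L+1)^r$.

Every feasible design has $T_x\ne\emptyset$. If its maximum load were less than $K/(L+1)$, Lemma 9 would give an $r$-sequence $T_x,T_{w_1},\dots,T_{w_L}$ of length $L+1$. Hence
$$A(n,f,q)\ge\frac{n^{1/L}-2}{(L+1)^f}\qquad\text{for every integer }L\ge L_r(q).\tag{5}$$
The inequality is trivial when $n^{1/L}<2$. Together with Theorem 4, it determines the exponent.

*Theorem 10:* For $f\ge2$, $q\ge1$ and $L=L_{f-1}(q)$,
$$\frac{n^{1/L}-2}{(L+1)^f}\le A(n,f,q)\le fn^{1/L}.$$

For example, when $f=2$, the overheads of one, two, three and four wildcards have orders $n$, $n^{1/3}$, $n^{1/7}$ and $n^{1/15}$.

The lower bound for $f=2$ also applies to a star network. Route every two-switch flow through one added central switch, and count that switch with the ancestors in the proof of Lemma 9. Their total is still at most $L+1$. So (5), with $f=2$ and with $n-1$ in place of $n$, holds on stars with shortest-path routing.

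### B. A Lower Bound for Long Paths

The denominator in (5) is too large when $f$ grows quickly with $n$. We avoid it by weighting the flows, and showing that a request set is covered by a *random* set of ancestors with substantial probability. We use Harris's inequality [10]: for increasing events in a product space, the probability of their intersection is at least the product of their probabilities.

*Lemma 11:* If $f/16\le q\le f(f-1)/27$, then
$$A(n,f,q)\ge\tfrac14\big(n^{1/(2q)}-3\big)e^{-27q/f}.$$

*Proof:* Put $d=2q$, $p=f/(16q)\le1$ and $K=\lfloor n^{1/d}\rfloor-1$. We may assume $K\ge2$. The switches are the nodes of a complete $K$-ary tree of depth $d$, so there are at most $n$ of them.

For a node $w$, let $B_w$ contain each proper ancestor independently with probability $p$. Let $B'_w=B_w$ if $|B_w|\le r$, and let $B'_w=\emptyset$ otherwise. Put $M=(16q)^d$. For every $B$, node $w$ owns $M\Pr[B'_w=B]$ flows that visit $\{w\}\cup B$. These numbers are integers, and $\lambda^*\le M$.

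Fix a feasible $q$-design of maximum load $\Lambda$, and define
$$\theta(w)=\Pr\Big[T_w\subseteq\bigcup\nolimits_{v\in B'_w}T_v\Big].$$
At least $M\theta(w)$ flows owned by $w$ are reported by proper ancestors. There are $K^a$ nodes at depth $a$, and fewer than $K^a/(K-1)$ above that depth. So the average of $\theta$ at each depth is at most $\Lambda/(M(K-1))$, and $\theta$ vanishes at the root. Averaging over the leaves, we find a root-to-leaf path $w_0,\dots,w_d$ with
$$\sum_{a=0}^d\theta(w_a)\le\frac{2q\Lambda}{M(K-1)}.\tag{6}$$

We now bound this sum from below. Let $h_j(a)$ count the indices $a'<a$ with $j\in T_{w_{a'}}$. Call $a$ *old* if $h_j(a)\ge1$ for all $j\in T_{w_a}$. Every other index introduces a new class, so at least $q+1$ indices are old. For old $a$, Harris's inequality gives
$$\Pr\Big[T_{w_a}\subseteq\bigcup\nolimits_{v\in B_{w_a}}T_v\Big]\ge g_a:=\prod_{j\in T_{w_a}}\big(1-e^{-ph_j(a)}\big).$$
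For a fixed class $j$, the values $h_j(a)$ with $j\in T_{w_a}$ are distinct. Therefore
$$\sum_{a\text{ old}}\ln\frac1{g_a}\le q\sum_{h\ge1}\ln\frac1{1-e^{-ph}}\le\frac qp\int_0^\infty\ln\frac1{1-e^{-z}}\,dz=\frac{\pi^2q}{6p}\le\frac{27q^2}{f}.$$
By the inequality of arithmetic and geometric means, the average of $g_a$ over old indices is at least $e^{-27q/f}$.

Finally, since $dp=f/8$ and $27q/f\le f-1$,
$$\Pr[B'_w\ne B_w]\le\binom dfp^f\le(e/8)^f<e^{-f}\le e^{-1}e^{-27q/f}.$$
Thus $\sum_a\theta(w_a)\ge(q/2)e^{-27q/f}$. Comparing this with (6) gives $\Lambda/M\ge(K-1)e^{-27q/f}/4$, and $K-1\ge n^{1/d}-3$. □

### C. The Number of Wildcards for Constant Overhead

*Theorem 12:* Fix $\alpha>1$. For all sufficiently large $n$ and all $2\le f\le n$, the wildcard number $Q=Q(n,f,\alpha)$ satisfies
$$Q=\Omega\Big(f+\min\Big\{\sqrt{f\log n},\ \frac{f^2\log\log n}{\log f}\Big\}\Big),\tag{7}$$
$$Q=O\Big(f\log f+\min\big\{\sqrt{f\log n},\ f^2\log\log n\big\}\Big),\tag{8}$$
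with constants depending only on $\alpha$. Moreover, the following estimates hold, with constants that may also depend on the fixed $f$ or $\delta$.

| Path length $f$ | $Q(n,f,\alpha)$ |
|---|---|
| $f=2$ | $(1+o(1))\log\log n$ |
| any fixed $f\ge2$ | $\Theta(\log\log n)$ |
| $(\log n)^\delta\le f\le(\log n)^{1/3}$, for fixed $\delta>0$ | $\Theta(f^2)$ |
| $(\log n)^{1/3}\le f\le\log n/(\log\log n)^2$ | $\Theta(\sqrt{f\log n})$ |

*Proof:* Theorem 7 gives (8). We prove (7) in three steps.

First, take $f$ flows that visit the same $f$ switches. Here $\lambda^*=1$. Some class has at least $f/q$ flows, and some switch reports all of them. Hence $Q\ge f/\alpha$.

Second, put $\kappa=54+32\ln(4\alpha+3)$ and
$$q_1=\min\big\{f(f-1)/27,\ \sqrt{f\ln n/\kappa}\big\},\qquad q=\lceil q_1\rceil-1.$$
If $q<f/16$, then $q_1\le q+1\le f\le\alpha Q$. If $q\ge f/16$, then
$$\frac{\ln n}{2q}>\frac{\kappa q}{2f}\ge\frac{27q}f+\ln(4\alpha+3).$$
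In this case Lemma 11 gives $A(n,f,q)>\alpha$, so $Q\ge q_1$. In both cases,
$$Q=\Omega\big(\min\{f^2,\sqrt{f\log n}\}\big).\tag{9}$$
Write $\ell=\log n$. If $f\ge\ell^{1/8}$, then $\log\ell/\log f\le8$, and (7) follows.

Third, let $f<\ell^{1/8}$, and put $L_0=\lfloor\ell/((f+1)\log\ell)\rfloor$. For large $n$ we have $\ell^{3/4}\le L_0\le\ell-1$ and $n^{1/L_0}\ge\ell^{f+1}$. If $L_r(Q)\le L_0$, then (5) would give $A(n,f,Q)\ge\ell-1>\alpha$. So $L_r(Q)>L_0$, and Lemma 2 yields
$$\frac{4Q}{f^2}\ge\frac{\log\ell}{4\log f}-1\ge\frac{\log\ell}{8\log f}.$$
This completes the proof of (7).

For $f=2$, the inequality $2^Q-1>L_0$ gives $Q\ge\log\ell-\log\log\ell-O(1)$. Theorem 6, with a $1$-sequence of length $\lceil\ell\rceil$ and constant $s$, gives $Q\le\log\ell+O(1)$. This proves the first row. The second row follows from (7) and (8). The last two rows follow from (9) and Theorem 7, because $f\log f\le\min\{f^2,\sqrt{f\log n}\}$ in their ranges. □

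## VI. Related Works

The first related line of work chooses where to read counters. OpenTM [11] selects a switch for each flow. FlowCover [12] and CeMon [13] combine requests for single flows with requests for whole tables to reduce the total communication cost. In packet measurement, cSamp [14] divides the flows of each origin–destination pair among its routers by hash ranges.

The closest work is that of Xu *et al.* [1], from which we take the request model and the min-max objective. Their algorithms accept any given partition and approximate the optimum for that partition. Ours need the freedom to choose the partition, and are compared with $\lambda^*$, a lower bound for all partitions. We know of no earlier study of the number of classes needed for this purpose.

The second line concerns cover-free families, introduced by Kautz and Singleton [2] and studied in [3]–[5]. For $L$ much larger than $r$, the classical bounds on the number of points are $\Omega(r^2\log L/\log r)$ and $O(r^2\log L)$. The gap between the last terms of (7) and (8) comes from this gap. Hu and Zhang [15] recently showed that an $r$-cover-free family with more members than points needs at least $(r+1)^2$ points. One-sided sequences behave differently: the singletons followed by $[q]$ already have more members than points at $q=r+1$.

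The third line supplies algorithmic tools. Linial [16] used cover-free families for distributed coloring, and Barenboim and Elkin [6] combined his method with peeling in sparse graphs. L-WD adapts these ideas by giving one set to each layer. Lemma 5 adapts the majority coloring arguments of [7]–[9].

## VII. Conclusion

We have studied the choice of wildcards for flow statistics collection when the flows are known. For bounded path length, $\Theta(\log\log n)$ wildcards are necessary and sufficient in the worst case to approach the per-flow load. For any fixed number of wildcards, one-sided cover-free sequences give the exact exponent of the overhead.

Three questions remain. Outside the ranges in the table of Theorem 12, our bounds leave a gap of up to $O(\log f)$. Theorem 3 does not cover $f=q=2$. Finally, our designs stay feasible when flows end, but new flows may require new classes for existing ones. It would be useful to maintain a good design with few such changes.

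## Appendix: Proof of Theorem 3

*Proof:* Let $k=2$ if $q\ge3$, and let $k=3$ if $q=2$. In both cases $k\le f$. It is NP-complete to decide whether a $k$-uniform hypergraph has a $q$-coloring with no monochromatic edge [17]. Let $H$ be such a hypergraph, and let $h$ be its total number of vertices and edges. Put $C=\lceil1/\delta\rceil$ and $K=h^C$. Recall that $L=L_r(q)\ge q\ge2$.

For each vertex $x$, create a switch $x$ and a flow that visits only $x$. Write each edge, in a fixed order, as $\{x_1,\dots,x_{k-1},z\}$. For that edge, create $K$ separate copies of the following:

- new switches $u_1,\dots,u_{k-1}$;
- a *test flow* that visits $\{u_1,\dots,u_{k-1},z\}$;
- a gadget $G(\{u_i,x_i\},L-1,K)$ for each $i$.

The instance has polynomial size, with $n\le2h(K+1)^L$ switches.

Suppose that $H$ has a proper coloring $\chi$. Set $T_x=\{\chi(x)\}$ for every vertex, and give its one-switch flow the class $\chi(x)$. Set $T_{u_i}=T_{x_i}$. Give each test flow a class $\chi(x_i)$ different from $\chi(z)$, so that $z$ does not report it.

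Shrinking the first member of an $r$-sequence to a singleton preserves the defining property. After permuting $[q]$, we therefore have an $r$-sequence $C_1,\dots,C_L$ with $C_1=\{\chi(x_i)\}$. In the gadget of $u_i$, give the request set $C_{a+1}$ to the switches at depth $a$. Every gadget flow can then be given a class that only its owner reports. Hence $\lambda_q\le(L+1)^r$.

Conversely, suppose that a feasible design has maximum load less than $K/L$. Every vertex $x$ has $T_x\ne\emptyset$, so we can choose $\chi(x)\in T_x$. Apply Lemma 9 to the gadget of $u_i$, obtaining $w_1,\dots,w_{L-1}$. If $T_{u_i}\cup T_{x_i}$ contained distinct elements $j,j'$, then
$$\{j\},\ \{j'\},\ T_{w_1},\ \dots,\ T_{w_{L-1}}$$
would be an $r$-sequence. Indeed, in any cover of some $T_{w_a}$, each of the two singletons could be replaced by $T_{u_i}$ or $T_{x_i}$, contrary to Lemma 9. This sequence has length $L+1$, which is impossible. Thus $T_{u_i}\subseteq T_{x_i}=\{\chi(x_i)\}$.

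Each edge has $K$ test flows, and $z$ reports fewer than $K$ flows. So one test flow is reported by some $u_i$ and not by $z$. Its class is $\chi(x_i)$ and lies outside $T_z$. Hence $\chi(x_i)\ne\chi(z)$, and $\chi$ is a proper coloring.

It is therefore NP-hard to distinguish $\lambda_q\le(L+1)^r$ from $\lambda_q\ge K/L$. The ratio of these values is $\Omega(h^C)$. Since $n=O(h^{CL+1})$ and $\delta CL\ge2$, we have $n^{1/L-\delta}=O(h^{C-1})$, which is smaller for all sufficiently large $h$. □
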